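\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{\bf Convergence Rates and a Universal Period-Two Correction\\
for Multicritical Microscopic Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study eigenvalue ensembles with any Dyson index $\beta>0$, a determinant
factor, and a fixed potential whose spectral density near the origin is
$|\la|^\kappa$, $\kappa>-1$, times a smooth positive function. Under mild
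H\"older assumptions the unfolded microscopic spectrum converges in total
variation to a universal limit, with error
$O(N^{-\min(1,2/\beta)/(\kappa+1)+\eps})$. For $\beta>2$ and even one-cut
potentials that are regular away from the origin, the leading correction is
proportional to $(-1)^NN^{-2/(\beta(\kappa+1))}$, and it is non-zero and
universal. For chiral ensembles at the $m$th multicritical point the error is
$O(N^{-1/(2m+1)+\eps})$ for every $\beta$.
\end{abstract}

\section{Introduction}

The smallest eigenvalues of a massless Dirac operator are commonly modelled by
those of a large random matrix. When the chiral condensate vanishes, so does
the spectral density at the origin \cite{BC}. One is then led to multicritical
matrix models, in which
\begin{equation}
\rho(\la)\sim\la^{2m},\qquad \la\sim N^{-1/(2m+1)}
\end{equation}
are the macroscopic density and the microscopic scale. Akemann, Damgaard,
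Magnea and Nishigaki \cite{ADMN} studied this limit for the unitary and chiral
unitary ensembles, which have Dyson index $\beta=2$. For $m=1$ they expressed
it through Painlev\'e II and gave evidence of its universality. For higher $m$
they conjectured universality. As the microscopic scale shrinks so slowly, one
would also like to know how far a matrix of finite size is from the limit, and
whether the deviation is itself universal.

For $\beta=2$ and $m=1$, universality was proved in \cite{BI,CK,Sh08}, and with
the determinant factor by Claeys, Kuijlaars and Vanlessen \cite{CKV}, who also
state an error $O(N^{-1/3})$ for the kernel. The chiral case is treated in
\cite{CK2}. For higher $m$ at $\beta=2$ see \cite{DKMVZ,BE}. Models with
non-integer exponents were introduced in \cite{Ja,AV}. For general $\beta$,
universality at non-critical points is known by several methods
\cite{BEY,Sh14,BFG,BH}, and the decay of correlations and the Gibbs property of
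the bulk limit are studied in \cite{DM,As}. For the Hermite and Laguerre
ensembles with even $\beta$, Desrosiers and Forrester \cite{DF} found an
oscillating correction of order $N^{-2/\beta}$ to the bulk density, as the
harmonic fluid picture \cite{Ha} suggests. We know of no published rate or
correction term at a multicritical point for $\beta\ne2$.

Here we treat all $\beta>0$ and all densities $\rho(\la)\sim|\la|^\kappa$ with
$\kappa>-1$, under the assumptions of section 2.1. Theorem~\ref{T1} gives
universality in total variation, with a rate, on all windows of up to
$N^{1-\eps}$ eigenvalues. On a microscopic window at the $m$th multicritical
point the error is $O(N^{-\min(1,2/\beta)/(2m+1)+\eps})$. Theorem~\ref{T2}
concerns $\beta>2$ and even one-cut potentials that are regular away from the
origin, such as the minimal potentials of \cite{ADMN}. It identifies the
leading correction, which alternates with the parity of $N$ and depends on the
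potential through a single number. Since this correction does not vanish, the
exponent in Theorem~\ref{T1} is exact for $\beta>2$.

The proof does not use orthogonal polynomials. As in \cite{BEY}, we condition
on the eigenvalues outside an interval. A comparison argument shows that their
influence near the origin is carried, to leading order, by one number modulo
one, which we call the phase. The exponent $2/\beta$ is the rate at which this
phase becomes uniformly distributed. We borrow changes of variables from
\cite{Sh14,BFG}, loop equations from \cite{Jo}, total positivity from
\cite{KR}, and logarithmic deformations from the theory of planar spin systems
\cite{MS}. Our rigidity bound combines Ameur's use of Lagrange polynomials
\cite{Am} with a discrepancy argument of the kind due to Blatt \cite{Bl}.

Section 2 deals with the ensembles on the whole line and section 3 with the
chiral ones. Section 4 discusses what remains open. Two general lemmas are
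proved in the appendices.

\section{Multicritical Ensembles with Arbitrary Dyson Index}

Fix $\beta>0$ and $\alpha>-1/2$. The eigenvalues have the joint density
\begin{equation}\label{ens}
\frac1{\mathcal Z}\prod_{i<j}|\la_i-\la_j|^\beta
\prod_{i=1}^N|\la_i|^{2\alpha}e^{-\beta NV(\la_i)/2}.
\end{equation}
For a signed measure $\sigma$ and a function $g$ we write
\[
U_\sigma(x)=\int\log|x-y|\,d\sigma(y),\qquad F_\sigma(x)=\sigma(-\infty,x],
\qquad Hg(x)=\mathrm{p.v.}\!\int\frac{g(y)}{x-y}\,dy .
\]
If $\sigma$ has compact support and zero mass, then $U_\sigma=HF_\sigma$.

\subsection{\sc Multicritical potentials}

Let $V$ be locally H\"older continuous, with $V(\la)/\log|\la|\to\infty$ at
infinity. Its equilibrium measure $\mu$ has compact support, and we assume that
$F_\mu$ is H\"older continuous. Then $\zeta=V/2-U_\mu-\mathrm{const}$ is
locally H\"older, non-negative, and zero on the support \cite{ST}. We say that
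such a $V$ has \emph{order} $\kappa>-1$ if, near the origin,
\begin{equation}\label{order}
d\mu=|\la|^\kappa\varrho(\la)\,d\la,\qquad \varrho\in C^\infty,\quad\varrho(0)>0 .
\end{equation}
Every real analytic confining potential with an $m$th multicritical point at
the origin has order $2m$ \cite{DKM}, whatever its other cuts and singular
points.

Put
\[
p=\kappa+1,\qquad \gamma=\min(1,2/\beta),\qquad
\Omega(x)=\mathrm{sgn}(x)|x|^p,\qquad L=L_N=(N\varrho(0)/p)^{1/p}.
\]
The unfolded eigenvalues $x_i$ are defined by
$\Omega(x_i)=N\int_0^{\la_i}d\mu$. Near the origin $x_i=L\la_i(1+O(\la_i))$.
Let $P_N$ be the law of this point process. For a signed measure $\delta$ on
configurations, let $\|\delta\|_R$ be the supremum of $|\delta(G)|$ over
measurable functions $G$ of the points in $(-R,R)$ with $|G|\le1$.

\begin{theorem}\label{T1}
There is a point process $\Pi$, depending only on $\beta,\alpha,\kappa$, such
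that for every $V$ of order $\kappa$ and every $\eps>0$,
\begin{equation}\label{rate}
\|P_N-\Pi\|_R\le CL^\eps(R/L)^\gamma\qquad(R\ge1),
\end{equation}
with $C$ independent of $N$ and $R$. Every correlation function, integrated
against a bounded function of compact support, converges to that of $\Pi$ with
error $O(L^{-\gamma+\eps})$. For Lipschitz test functions the same is true with
$L\la_i$ in place of $x_i$.
\end{theorem}

Call $V$ \emph{one-cut and regular away from the origin} if $\mu$ has support
$[-1,1]$, eq.~\eqref{order} holds on it with $\varrho(\la)/\sqrt{1-\la^2}$
smooth and positive on $[-1,1]$, and $\zeta(\la)\ge c\min(1,|\la|-1)^{3/2}$ for
$|\la|>1$. The minimal potentials of \cite{ADMN}, with densities proportional
to $\la^{2m}\sqrt{1-\la^2}$, are of this kind. Examples of any order are
obtained by choosing $\mu$ and $\zeta$ and setting $V=2U_\mu+2\zeta$.

\begin{theorem}\label{T2}
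Let $\beta>2$. There are $c>0$ and a consistent family $\Xi$ of finite signed
measures on the configurations in bounded windows, depending only on
$\beta,\alpha,\kappa$, with the following properties. If $V$ is even, of order
$\kappa$, one-cut and regular away from the origin, then
\begin{equation}\label{corr}
\big\|P_N-\Pi-(-1)^NL^{-2/\beta}\,\Xi\big\|_R\le CL^{-c}(R/L)^{2/\beta}
\qquad(1\le R\le\sqrt L).
\end{equation}
Moreover $\|\Xi\|_R>0$ for all sufficiently large $R$.
\end{theorem}

\subsection{\sc Conditioned ensembles}

From now on $L$ is a large parameter, $\eps>0$ is fixed, and the scales $R,s,r$
lie between $L^\eps$ and $L$. We write $A\prec B$, or $A=O_\prec(B)$, if
$|A|\le B\log^CL$. An event holds \emph{with overwhelming probability} (w.o.p.)
if it fails with probability $O(e^{-c\log^2L})$. By Markov's inequality this
property survives conditioning, w.o.p. Our observables are bounded by powers of
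$L$, so the exceptional events do not affect the estimates. Constants depend
only on the fixed parameters and on the constants in the hypotheses. They may
deteriorate from one step to the next, but the number of successive steps will
be bounded.

A signed measure $\sigma$ is \emph{rigid} on an interval $I$, by default the
whole line, if $\sigma(I')\prec1$ for all intervals $I'\subset I$. Integration
by parts then gives
\begin{equation}\label{ibp}
\int_If\,d\sigma\prec\sup_I|f|+\int_I|f'| ,
\end{equation}
and the first term can be omitted if $\sigma(I)=0$. In particular, for a rigid
$\sigma$ of compact support,
\begin{equation}\label{far}
U_\sigma'\prec1/t\ \text{ on }|x|\le t/2\qquad
\text{if $\sigma$ is carried by }|x|\ge t .
\end{equation}
If $g$ is absolutely continuous and supported in an interval of length $u$,
then
\begin{equation}\label{BV}
\int|(Hg)'|\le Cu^{1/3}\|g'\|_{L^{3/2}} .
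\end{equation}
Near the support this follows from the boundedness of $H$ on $L^{3/2}$, and
away from it from $|(Hg)'(x)|\le\|g\|_{L^1}/\mathrm{dist}(x,\mathrm{supp}\,g)^2$.

We identify a configuration with its counting measure $X$. The following lemma
is proved in appendix A.

\begin{lemma}\label{rig}
Let $\nu$ be a positive measure of integer mass $n\le L^B$ on $[-L^B,L^B]$,
with $\nu(I)\le L^B|I|^{1/B}$ for all intervals $I$. Let $w_0\ge0$. Suppose
that for each fixed $C$ there is $M\prec1$ with
\[
\int(1+|x|)w_0\le e^M,\qquad \int_{|y-x|\le L^{-C}}w_0(y)\,dy\ge e^{-M}\quad
(x\in\mathrm{supp}\,\nu).
\]
Let $n$ points have density proportional to
$\prod_{i<j}|x_i-x_j|^\beta\prod_iw_0(x_i)e^{-\beta U_\nu(x_i)}$. Then
$X-\nu$ is rigid w.o.p., and the mean density of the points is at most
$e^{O_\prec(1)}w_0$.
\end{lemma}

It applies to \eqref{ens} with $\nu=N\mu$ and
$w_0=|\la|^{2\alpha}e^{-\beta N\zeta}$.

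Let $\omega=d\Omega$, and let $\omega_I$ be its restriction to $I$. By the
\emph{gas in $I$ with charge $Q$} we mean ordered points of $I$ with density
proportional to
$\prod_{i<j}|x_i-x_j|^\beta\prod_i|x_i|^{2\alpha}e^{-\beta U_Q(x_i)}$. Such a
gas is a \emph{box} if $I\ni0$ is an open interval and
\[
Q=\omega_J-Y,\qquad Q-\omega_I\text{ is rigid},\qquad
\text{the number of points is }n=Q(\mathbb R).
\]
Here $J\supset I$ is an interval and $Y$ is a configuration outside $I$, both
in $[-CL,CL]$.

In a box, $X-Q$ and $X-\omega_I$ are rigid w.o.p. To see this, take
$\nu=n\omega_I/\omega(I)$ and $w_0=1_I|x|^{2\alpha}e^{-\beta U_{Q-\nu}}$ in
Lemma~\ref{rig}. If $\log|x-y|$ is replaced by $\log\max(|x-y|,L^{-C})$, then
$U_{Q-\nu}$ becomes $O_\prec(1)$, by \eqref{ibp}. For large $C$ this changes
the potentials of $\omega_J$ and $\nu$ by $O(1)$. It increases $U_Y$, and
leaves it unchanged at points of $I$ at distance at least $L^{-C}$ from the
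ends. Both conditions on $w_0$ follow.

Let $\F_s$ be generated by the points outside $(-s,s)$. For a function $A$ of
$n$ points in $I$, let $\osc_uA$ be the supremum of $|A(X)-A(X')|$ over
configurations that agree outside $(-u,u)$ and for which $X-\omega$ and
$X'-\omega$ are rigid on $I$.

\begin{lemma}\label{cov}
Let $I\ni0$ have length at most $Cr$. Suppose that $T(0)=0$,
$\frac12\le T'\le2$ and $r|T''|+r^2|T'''|\le h\le C$ on $I$. Pull back by $T$
the gas of $n$ points in $T(I)$ with charge $T_*\omega_I$. The result has a
density $e^A$ with respect to the gas of $n$ points in $I$ with charge
$\omega_I$, and $\osc_uA\prec hu/r$.
\end{lemma}

\begin{proof}
Put $\cK(x,y)=\log\frac{Tx-Ty}{x-y}$,
$\ell(x)=(1-\frac\beta2)\cK(x,x)+2\alpha\cK(x,0)$ and $\sigma=X-\omega_I$. The
change of variables gives
$A=\frac\beta2\iint\cK\,d\sigma\,d\sigma+\int\ell\,d\sigma+\mathrm{const}$.
Hence
\[
A(X)-A(X')=\int\Big[\frac\beta2\int\cK(x,y)\,d(\sigma+\sigma')(y)+\ell(x)\Big]
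d(X-X')(x).
\]
We have $|\partial_x\cK|\le Ch/r$ and $|\partial_x\partial_y\cK|\le Ch/r^2$. By
\eqref{ibp} the bracket has derivative $O_\prec(h/r)$. Apply \eqref{ibp} once
more, to $X-X'$ on $(-u,u)$.
\end{proof}

Call a process \emph{regular up to $r$} if $X-\omega$ is w.o.p.\ rigid on
$(-r,r)$ and, for each $s\le r/2$, the following holds w.o.p. Given $\F_s$, the
points in $(-s,s)$ have a density $e^A$ with respect to a box $B_X$ in
$(-s,s)$. The charge of $B_X$ equals $\omega-X$ on $s\le|x|<r$, and
$\osc_uA\prec u/r$ for $u\le s$.

A box with $I\supset(-r,r)$ is regular up to $r$, with $A=0$.

\begin{lemma}\label{reg}
If $V$ has order $\kappa$, then $P_N$ is regular up to $r=cL$ for small $c>0$.
\end{lemma}

\begin{proof}
Rigidity follows from Lemma~\ref{rig}. The unfolding is
$x=L\la\,\big(p\int_0^1t^\kappa\varrho(t\la)dt/\varrho(0)\big)^{1/p}$. So
$L\la=T(x)$, where $T$ satisfies Lemma~\ref{cov} on $I=(-2r,2r)$ with $h=C$.
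Given $\F_{2r}$, the points $L\la_i$ in $T(I)$ form a gas with charge
$T_*\omega_I+Q'$. Here $Q'$ is carried outside $T(I)$ and is w.o.p.\ rigid.
Define $B_X$ by taking for $Y$ the points with $s\le|x|<2r$, and for $J$ the
symmetric interval with $\omega(J)=X(I)$. Then $A$ consists of the function in
Lemma~\ref{cov} and of
$\beta\sum_i[U_{\omega_J-\omega_I}(x_i)-U_{Q'}(Tx_i)]$. The last sum is
controlled by \eqref{far} and \eqref{ibp}.
\end{proof}

\subsection{\sc The boundary data reduce to a phase}

In this subsection $s=DR$ with $10\le D\le s^{c_0}$, where $c_0=c_0(p)>0$ is
small. We put $\vt=D^{-2}$ and $k=\lfloor s^p-\log^{C}L\rfloor$, with $C$ large
in terms of the rigidity bound of the boxes considered. Let $\chi$ be a smooth
cutoff, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$.

Let $z$ be smooth on $|x|<(1+\vt)s$ and constant for $|x|\ge(1-\vt)s$, with
\begin{equation}\label{zb}
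z\prec1,\qquad z^{(j)}\prec D^Cs^{-j}\quad(j\le3).
\end{equation}
Let $\cR[z]$ be the gas of $2k$ points in the interval $\{0<\Omega+k+z<2k\}$
whose charge is the restriction of $\omega+z'dx$ to that interval. For a
constant $a\in[0,1]$, $\cR[a]$ is a box.

To compare the two, take $R\le R'\le s/10$ and write $z=a+z_0+z_1$ with
$z_0=(z-a)\chi(\cdot/R')$. Let $T$ be the inverse of
$x\mapsto x(1+z_1(x)/\Omega(x))^{1/p}$. It is the identity on $[-2R,2R]$, and
it carries the charge of $\cR[a]$ to $\omega+z_1'dx$ on the interval of
$\cR[z]$. For small $c_0$ it satisfies Lemma~\ref{cov} with $r=s$ and
$h=s^{-p/2}\le1/D$. Suppose that $Hz_0\prec1$. By Lemmas \ref{rig} and
\ref{cov}, the pull-back of $\cR[z]$ by $T$ is then w.o.p.\ rigid relative to
$\omega$, and has density $e^A$ with respect to $\cR[a]$, where
\begin{equation}\label{def}
A=-\beta\sum_iHz_0(Tx_i)+A_1,\qquad\osc_uA_1\prec D^{-1}u/s .
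\end{equation}

Now consider a box of $n$ points in $I=(-s,s)$. On $I$ we have
$F_Q=\Omega+q$ with a constant $q$. Put $e=F_Q$ to the left of $I$ and
$e=F_Q-n$ to the right, so that $e\prec1$. The \emph{phase} of the box is
\begin{equation}\label{phase}
\varphi=q-\int_{|t|>s}\pi_s(t)e(t)\,dt,\qquad
\pi_s(t)=\frac{s}{\pi|t|\sqrt{t^2-s^2}} .
\end{equation}

\begin{lemma}\label{bar}
If $P$ is a box in $(-s,s)$, $a\in[0,1]$ and
$\mathrm{dist}(\varphi-a,\mathbb Z)\prec1/D$, then $\|P-\cR[a]\|_R\prec1/D$.
\end{lemma}

\begin{proof}
\emph{Step 1: the number of points.} Choose an integer $j$ with
$\varphi-j-k-a\prec1/D$. Since $\varphi=s^p+O_\prec(1)$ and
$n=2s^p+O_\prec(1)$, both $j$ and $n-2k-j$ are positive and $O_\prec(1)$.
Condition on the $j$ smallest and the $n-2k-j$ largest points. W.o.p.\ we get a
box of $2k$ points in an interval $(y_-,y_+)$, with $y_\pm\mp s\prec s^{1-p}$.
The constant $q$ has decreased by $j$, and $e$ is unchanged on $|t|>s$. It
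suffices to treat this box, to which $I,Q,q,e$ now refer. Thus
\begin{equation}\label{qa}
q-k-\int\pi_se=a+O_\prec(1/D).
\end{equation}
Let $M\prec1$ bound $|e|$, $|\Omega(y_-)+q|$ and $|\Omega(y_+)+q-2k|$.

\emph{Step 2: a barrier.} We use M.~Riesz's Poisson kernel \cite{Bu}. If $v$ is
bounded, has compact support, and satisfies
\begin{equation}\label{poi}
v(x)=\frac1\pi\int_{|t|>\rho}\sqrt{\frac{\rho^2-x^2}{t^2-\rho^2}}\,
\frac{v(t)\,dt}{|x-t|}\qquad(|x|<\rho),
\end{equation}
then $Hv$ is constant on $(-\rho,\rho)$. The kernel has integral one, and at
$x=0$ it equals $\pi_\rho$.

For $(1-2\vt)s\le\rho\le(1-\vt)s$, let $v_\rho=e$ on $|t|>(1+\vt)s$ and
$v_\rho=M$ on $\rho\le|t|\le(1+\vt)s$. Extend it by \eqref{poi}. For
$|x|<(1+\vt)s$ this means
\begin{equation}\label{vr}
v_\rho(x)=M-\sqrt{(\rho^2-x^2)_+}\int_{|t|>(1+\vt)s}
\frac{(M-e(t))\,dt}{\pi\sqrt{t^2-\rho^2}\,|x-t|} .
\end{equation}
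As $v_\rho\le M$ everywhere, we have
$(Hv_\rho)'(x)=\int(M-v_\rho(t))(x-t)^{-2}dt\ge0$ for $\rho<|x|<(1+\vt)s$. At
$\pm\rho$ the function $v_\rho$ is H\"older, so $Hv_\rho$ is continuous there.
Hence $Hv_\rho$ is non-decreasing on $|x|<(1+\vt)s$.

Let $v$ be the average of $v_\rho$ against a smooth bump in $\rho$ of width
$\vt s$. Then $Hv$ is non-decreasing on the same interval. The function
$z=q-k-v$ satisfies \eqref{zb}: for $|x|\ge s/2$, substitute $\rho=|x|+u$ in
the average of \eqref{vr}, so that all derivatives fall on smooth factors. On
$|x|\le s/2$ we have the better bounds $z^{(j)}\prec s^{-j}$.

The mass of $\pi_\rho$ on $|t|\le(1+\vt)s$ is $O(\sqrt\vt)$, and
$\pi_\rho\le\pi_s$ on $|t|>s$. So $v(0)=\int\pi_se+O_\prec(1/D)$, and
$z(0)=a+O_\prec(1/D)$ by \eqref{qa}. Put $P_+=\cR[z]$. Define $P_-$ in the same
way, with $-M$ in place of $M$.

\emph{Step 3: ordering.} Let $I_+$ and $Q_+$ be the interval and the charge of
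$P_+$. The ends of $I_+$ solve $\Omega+q=M$ and $\Omega+q=2k+M$, so they lie
weakly to the right of $y_-$ and $y_+$ respectively. Put $\Delta=F_Q-F_{Q_+}$.
On $I\cap I_+$ we have $\Delta=v$. Elsewhere $\Delta\le v$, for the following
reasons. Outside $I\cup I_+$ we have $\Delta=e\le v$. On $I\setminus I_+$ we
have $\Delta=\Omega+q\le M=v$. On $I_+\setminus I$ we have $F_Q\le\Omega+q$,
because $Q\le\omega$, and so $\Delta\le M=v$.

It follows that on $I\cap I_+$
\[
(U_Q-U_{Q_+})'(x)=(Hv)'(x)+\int\frac{v(t)-\Delta(t)}{(x-t)^2}\,dt\ge0 .
\]
In the notation of appendix B, the one-particle weights satisfy
$w\preceq w_+$. By reflection $w_-\preceq w$.

\emph{Step 4: conclusion.} Apply \eqref{def} with $R'=R$. Then
$z_0'\prec1/s$, so $\int|(Hz_0)'|\prec1/D$ by \eqref{BV}. Therefore
$\osc_sA\prec1/D$, and the pull-backs of $P_\pm$ are within $O_\prec(1/D)$ of
$\cR[a]$ in total variation.

Consider the points with labels $|i-k|\le(3R/2)^p$. In each of our gases they
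w.o.p.\ lie in $[-2R,2R]$, where $T$ is the identity, and include all points of
$(-R,R)$. Their joint laws under $P_+$, $P_-$ and $\cR[a]$ are thus within
$O_\prec(1/D)$ of each other. By Lemma~\ref{sand}, so is their law in the box.
\end{proof}

The box with $J=\{|\Omega|<\lceil s^p\rceil\}$ and $Y=0$ has phase
$\lceil s^p\rceil+O(s^{-p/2})$. Applying the lemma to it with $a=0$ and $a=1$
gives
\begin{equation}\label{per}
\|\cR[0]-\cR[1]\|_R\prec1/D .
\end{equation}

\subsection{\sc From a mesoscopic range to all scales}

For $0\le\eta\le1$, let $\mathrm H(\eta)$ be the statement that
\begin{equation}\label{H}
\|P-P'\|_R\prec(R/r)^\eta\qquad(R\le r)
\end{equation}
for any two processes regular up to $r$. Clearly $\mathrm H(0)$ holds. In the
next two lemmas $s=DR$ with any $D\ge1$, and we assume \eqref{H} only for boxes
containing $(-r,r)$ and for $r/R\le D$. The letter $G$ denotes a function of
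the points in $(-R,R)$ with $|G|\le1$.

\begin{lemma}\label{pert}
Let $P$ be a box with $(-s/2,s/2)\subset I\subset(-s,s)$. Let $P'=e^AP$ be a
probability measure under which $X-\omega_I$ is w.o.p.\ rigid. If
$\osc_uA\le hu/s$ for $u\le s$, with $L^{-C}\le h\le1$, then
$\|P-P'\|_R\prec hD^{-\eta}$.
\end{lemma}

\begin{proof}
Let $Z=e^A$ on the rigid configurations and $Z=0$ elsewhere. Normalization
gives $Z\le3$, and it suffices to bound $\Cov_P(G,Z)$. Put
$Z_j=\E[Z|\F_{2^jR}]$, which is constant once $2^jR\ge s$. Resampling the
points in $(-2^jR,2^jR)$ shows that $\E|Z-Z_j|\le Ch2^j/D$. For $2^jR<s$, the
conditional law given $\F_{2^jR}$ is w.o.p.\ a box. Hence
$\E[G|\F_{2^jR}]-\E G\prec2^{-j\eta}$ w.o.p., and
\[
\Cov(G,Z)=\Cov(G,Z-Z_0)+\sum_{2^j<D}\Cov(G,Z_j-Z_{j+1})
\prec\frac hD\sum_{2^j\le D}2^{j(1-\eta)}\prec hD^{-\eta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{dep}
Let $s\le r/\log^CL$ with $C$ large. For a process regular up to $r$ put
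$\hat G=\E[G|\F_s]$. Off the exceptional events,
$\hat G(X)-B_X(G)\prec D^{-\eta}s/r$, and
\[
\hat G(X)-\hat G(X')\prec D^{-\eta}\min(1,s/t)
\]
whenever $X$ and $X'$ agree in $(-t,t)$, $0\le t\le r$. The two samples may
come from different regular processes.
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{pert}. It remains to compare $B_X$ with $B_{X'}$.
For $t\le s\log^CL$ use \eqref{H}. For larger $t$ the two boxes have the same
number of points, and their charges differ by a rigid measure carried by
$|x|\ge t$. By \eqref{far}, Lemma~\ref{pert} applies with $h\prec s/t$.
\end{proof}

By a \emph{difference} we mean a sum $\delta=\sum c_iP_i$ of boundedly many
processes regular up to $r$, with bounded real coefficients and $\sum c_i=0$.

\begin{lemma}\label{out}
Let $0\le\theta\le1$, and let a random variable $A$ be defined under each
$P_i$. Suppose that, off the exceptional events,
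$A(X)-A(X')\prec\min(1,s/t)^\theta$ whenever two samples of any of the $P_i$
agree in $(-t,t)$, $0\le t\le r$. Then
\[
\delta(A)\prec(s/r)^\theta+\sup_{s\le t\le r}(s/t)^\theta\|\delta\|_t .
\]
\end{lemma}

\begin{proof}
Work under the uniform mixture of the $P_i$, with the exceptional events
removed. Let $A_{-1}$ be the mean of $A$. Let $A_j$ be its conditional
expectation given the points in $(-t_j,t_j)$, where $t_j=\min(2^js,r)$. Then
$A-A_j\prec(s/t_j)^\theta$. So $A_j-A_{j-1}$ is a function of the points in
$(-t_j,t_j)$ of size $O_\prec((s/t_j)^\theta)$. Apply $\delta$ to the
telescoping sum. It has $O(\log L)$ terms, and $\delta$ annihilates constants.
\end{proof}

For a difference $\delta$ put
$\cN(s)=s/r+\sup_{s\le t\le r}(s/t)\|\delta\|_t$.

\begin{lemma}\label{iter}
Suppose that, for some $\tau>0$, \eqref{H} holds for boxes whenever
$r/R\le L^\tau$. Then $\mathrm H(\eta)$ holds, and every difference satisfies
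\begin{equation}\label{NN}
\|\delta\|_R\le\cN(R)\prec(R/s)^\eta\cN(s)\qquad(R\le s\le r).
\end{equation}
\end{lemma}

\begin{proof}
First let $s/R\le L^\tau$ and $s\le r/\log^CL$. Since
$\delta(G)=\delta(\hat G)$, Lemma~\ref{dep} and Lemma~\ref{out} with $\theta=1$
give $\|\delta\|_t\prec(t/s)^\eta\cN(s)$ for $R\le t\le s$. This implies
\eqref{NN}. The second restriction on $s$ can be dropped, because $\cN(s)$ and
$1/\cN(s)$ are both $O_\prec(1)$ for $s\ge r/\log^CL$. The first is removed by
at most $1+1/\tau$ iterations. Taking $s=r$ gives $\mathrm H(\eta)$.
\end{proof}

We now separate the contribution of the phase. Let $\varpi$ be a smooth even
probability density with
\begin{equation}\label{vp}
\mathrm{supp}\,\varpi\subset\{s\le|x|\le Ds\},\qquad\varpi\le C\pi_s,\qquad
|\varpi^{(j)}|\le CD^Cs^{-1-j}\quad(j\le4),
\end{equation}
and put
\begin{equation}\label{ah}
\hat a=\int\varpi(x)\,\big(F_X(x)-\Omega(x)\big)\,dx .
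\end{equation}
Modulo one, $\hat a$ depends only on the points in $(-Ds,Ds)$. Unless stated
otherwise, $\varpi$ is obtained from $\pi_s$ by cutting it off smoothly where
$|x|-s$ is of order $sD^{-2}$ and where $|x|$ is of order $Ds$, and then
normalizing. In that case $\|\varpi-\pi_s\|_{L^1}\le C/D$.

\begin{lemma}\label{dec}
Assume $\mathrm H(\eta)$ with $\eta<1$. Let $s=DR$, $\log^CL\le D\le s^{c_0}$
and $Ds\le r$. For each $G$ there is a function $\Psi$ of period one, with
Lipschitz constant $O_\prec(D^{-\eta})$, such that every difference satisfies
\[
\delta(G)=\delta\big(\Psi(\hat a)\big)
+O_\prec\big(D^{-(1-\eta)^2}(R/r)^\eta\big).
\]
\end{lemma}

\begin{proof}
Let $|a-a'|\le D^{\eta-1}$, and use \eqref{def} with $z=a'$ and $R'=s/10$. Then
$|(Hz_0)'|\le CD^{\eta-1}/s$, so Lemma~\ref{pert} gives
$\|\cR[a]-\cR[a']\|_R\prec1/D$. Let $\Psi$ be the periodic, piecewise linear
interpolation of $\cR[a](G)$ at the multiples of $1/\lceil D^{1-\eta}\rceil$ in
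$[0,1)$. In view of \eqref{per}, it has the stated Lipschitz constant, and
$\Psi(a)-\cR[a](G)\prec1/D$ on $[0,1]$.

For the box $B_X$ we have $q-e=F_X-\Omega-F_X(-s)$ on $s<|x|<r$. Its phase is
therefore $\hat a+O_\prec(1/D)$ modulo one. Lemmas \ref{bar} and \ref{dep} now
show that $A=\hat G-\Psi(\hat a)$ is w.o.p.\ $O_\prec(1/D)$.

If two rigid samples agree in $(-t,t)$, their values of $\hat a$ differ by
$O_\prec(s/t)$ modulo one. Together with Lemma~\ref{dep} this gives
\[
A(X)-A(X')\prec\min(D^{-1},D^{-\eta}s/t)\le D^{-(1-\eta+\eta^2)}\min(1,s/t)^\eta .
\]
Lemma~\ref{out} with $\theta=\eta$, and $\mathrm H(\eta)$, yield
$\delta(A)\prec D^{-(1-\eta+\eta^2)}(s/r)^\eta$. This is the stated error.
\end{proof}

\subsection{\sc Universality}

We control the phase by a loop equation. Consider points with interaction
$\prod|x_i-x_j|^\beta$ for which $\sigma=X-Q$ has zero mass and is w.o.p.\
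rigid. Write $\langle f\rangle=\int f\,d\sigma$ and
$\xi_g=\beta\langle Hg\rangle$. Covariances are bilinear.

\begin{lemma}\label{loop}
Let $g$ be smooth and supported in $1\le u\le|x|\le CL$. Near its support,
suppose that the one-particle weight is $|x|^{2\alpha}e^{-\beta U_Q}$, that $Q$
has a positive density $\rho$, and that for some $1\le\Lambda\le L^C$
\[
|g^{(j)}|\le\Lambda|x|^{-j},\quad|(1/\rho)^{(j)}|\le\Lambda|x|^{1-p-j}\quad
(0\le j\le3),\qquad|f^{(j)}|\le\Lambda|x|^{-j}\quad(j=1,2).
\]
Then, for real $f$,
\[
\Cov\big(e^{i\langle f\rangle},\xi_g\big)
=i\,\E e^{i\langle f\rangle}\int f'g\,dx+O_\prec(\Lambda^3u^{-p}).
\]
\end{lemma}

\begin{proof}
Put $\psi=g/\rho$, $\cK(x,y)=\frac{\psi(x)-\psi(y)}{x-y}$ and
$\ell=(1-\frac\beta2)\psi'+2\alpha\psi/x$. Note that
$\int\cK(x,y)\,dQ(y)=\psi U_Q'-Hg$. Under $x_i\mapsto x_i+t\psi(x_i)$, the
logarithmic derivative at $t=0$ of the density times the Jacobian is therefore
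\[
-\xi_g+A+\mathrm{const},\qquad
A=\frac\beta2\iint\cK\,d\sigma\,d\sigma+\langle\ell\rangle .
\]
It has mean zero. For $\Phi=e^{i\langle f\rangle}$ we get
\[
\Cov(\Phi,\xi_g-A)=\E\sum_i\psi(x_i)\partial_i\Phi
=i\,\E\Big[\Phi\Big(\int f'g+\langle f'\psi\rangle\Big)\Big].
\]
Split $\psi$ into smooth dyadic pieces. The piece at scale $t\ge u$ contributes
at most $C\Lambda^2t^{2-p}(t+|x|)^{-2}(t+|y|)^{-2}$ to
$|\partial_x\partial_y\cK|$, and at most $C\Lambda^3t^{-p}$ to
$\int|\ell'|+\int|(f'\psi)'|$. By \eqref{ibp}, both $A$ and
$\langle f'\psi\rangle$ are w.o.p.\ $O_\prec(\Lambda^3u^{-p})$.
\end{proof}

\begin{lemma}\label{main}
$\mathrm H(\eta)$ holds for every $\eta<\gamma$.
\end{lemma}

\begin{proof}
Fix $\bar\eta<\gamma$, and choose $K$ with $2(K-2)/\beta\ge\bar\eta K+1$. For
$\eta\le\bar\eta$ we show that $\mathrm H(\eta)$ implies $\mathrm H(\eta')$,
where $\eta'=\eta+(1-\bar\eta)^2/(K+1)$. Finitely many such steps lead from
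$\mathrm H(0)$ to $\mathrm H(\bar\eta)$.

By Lemma~\ref{iter} it suffices to treat boxes with $r/R\le L^\tau$, where
$\tau$ is as small as we wish. Put $D^{K+1}=r/R$ and $s=DR$. If $D\le\log^CL$
there is nothing to prove. Otherwise Lemma~\ref{dec} applies.

Let $g$ be even, supported in $\sqrt s\le|x|\le r/2$, and equal to $1$ on
$s\le|x|\le Ds$. In between let it be linear in $\log|x|$, with the corners
smoothed on a unit scale of $\log|x|$. The quantity $\pi^{-1}\int g(Hg)'$ is
the least Dirichlet energy of an extension of $g$ to the upper half-plane. The
radial extension gives, for small $\tau$,
\[
\mathcal E:=\beta\int g(Hg)'\le\frac{\beta\pi^2}{(K-1)\log D-C}
+\frac{\beta\pi^2}{\frac12\log s-C}
\le\frac{\beta\pi^2}{(K-2)\log D}=:\bar{\mathcal E}.
\]

For an integer $1\le l\le s^{p/20}$ put
$\phi(\theta)=\E\exp[2\pi il\hat a+i\theta(\xi_g-\E\xi_g)]$. We have
$\hat a=\mathrm{const}-\langle f\rangle$ with $f'=\varpi$, and
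$\int\varpi g=1$. Dyadic decomposition shows that $(Hg)^{(j)}\prec|x|^{-j}$.
For $0\le\theta\le2\pi l/\bar{\mathcal E}$, Lemma~\ref{loop} thus gives
\[
\phi'(\theta)=(2\pi l-\theta\mathcal E)\phi(\theta)+O_\prec(l^3D^Cs^{-p/2}).
\]
The integrating factor $\exp(-2\pi l\theta+\mathcal E\theta^2/2)$ is at most
$1$ on this interval, and at most $\exp(-2\pi^2/\bar{\mathcal E})$ at its right
end. Since $|\phi|\le1$, we obtain
\[
\E e^{2\pi il\hat a}=\phi(0)\prec D^{-2(K-2)/\beta}+s^{-p/4}.
\]

The Erd\H os--Tur\'an and Koksma inequalities \cite{KN} state that, for every
integer $l_0\ge1$,
\[
\Big|\E\Psi(\hat a)-\int_0^1\Psi\Big|\le C\int_0^1|\Psi'|\cdot
\Big(\frac1{l_0}+\sum_{l=1}^{l_0}\frac{|\E e^{2\pi il\hat a}|}{l}\Big).
\]
Take $l_0=\lfloor s^{p/20}\rfloor$. For small $\tau$ the right side is
$O_\prec(D^{-\eta}D^{-\eta K-1})=O_\prec(D^{-1}(R/r)^\eta)$, in each of the two
boxes. By Lemma~\ref{dec},
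$\|P-P'\|_R\prec D^{-(1-\eta)^2}(R/r)^\eta\le(R/r)^{\eta'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $P_N$ and $P'_{N'}$ come from two potentials of order $\kappa$, possibly
the same, with $N\le N'\le2N$. Apply Lemmas \ref{reg} and \ref{main} in the
window $\max(R,L^\eps)$. As $\eps$ and $\gamma-\eta$ are arbitrarily small, we
get $\|P_N-P'_{N'}\|_R\le CL^\eps(R/L)^\gamma$ for every $\eps>0$ and $R\ge1$.
For $\eps<\gamma$ this is summable along $N,2N,4N,\dots$ So the laws converge
in total variation in each window, to limits that do not depend on $V$. These
limits are consistent, hence define $\Pi$, and \eqref{rate} follows.

Next, sum a bounded function of compact support over tuples of distinct points.
The sum is w.o.p.\ $O_\prec(1)$, and always bounded by a power of $N$. Its
expectations under $P_N$ and $P_{N'}$ therefore differ by
$O(L^{-\gamma+\eps})$, and they converge at this rate. In particular all
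moments of the number of points in a fixed window stay bounded. By uniform
integrability the limit is the expectation under $\Pi$. The last assertion
holds because $x_i-L\la_i=O(1/L)$ in a fixed window.
\end{proof}

\subsection{\sc The period-two correction}

Now let $\beta>2$, so that $\gamma=2/\beta<1$. Let $V$ be as in
Theorem~\ref{T2}, let $r=cL$ as in Lemma~\ref{reg}, and put
$b_N=(-1)^NL_N^{-\gamma}$. On nearly macroscopic scales we can compute the law
of the phase.

\begin{lemma}\label{clt}
There is $c_1>0$ with the following property. Let $\varpi$ be any density
satisfying \eqref{vp}, with $s\ge L^{1-c_1}$, $D\ge2$ and $Ds\le r$. Then under
$P_N$
\begin{align}
\E e^{2\pi i\hat a}&=b_N\Theta\,\big(1+O(Ds/L)\big)+O(L^{-c_1}),\label{h1}\\
\E e^{2\pi il\hat a}&=O\big((s/L)^{4\gamma}+L^{-c_1}\big)\qquad
(l\in\mathbb Z,\ 2\le|l|\le L^{c_1}).\label{h2}
\end{align}
Here $\Theta=\exp\big(\gamma\iint\varpi(x)\varpi(x')\log\frac{|x-x'|}2\big)$ is
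comparable to $s^\gamma$ and does not depend on $N$ or $V$.
\end{lemma}

\begin{proof}
We work with the variables $y=L\la$, and let $Q$ be the image of $N\mu$. Then
$\hat a=N/2-\langle f\rangle$, where $f(y)=\int_{-\infty}^{x(y)}\varpi$ and
$x(y)$ is the unfolding. By symmetry $\E\langle f\rangle=0$.

Let $g$ vanish outside $[-L,L]$, and inside put
\[
g(y)=\frac1{\pi^2\beta}\int\log
\frac{L^2-yy'+\sqrt{(L^2-y^2)(L^2-y'^2)}}{L|y-y'|}\,f'(y')\,dy' .
\]
The logarithm, divided by $\pi^2$, is the Green function of $g\mapsto(Hg)'$ on
this interval \cite{Bu}. Hence $\beta Hg-f$ is constant on $[-L,L]$. Since
$x'(y)=1+O(Ds/L)$ for $|y|\le2Ds$, the number $S=\int f'g$ satisfies
\begin{equation}\label{var}
e^{-2\pi^2S}=L^{-\gamma}\Theta\,(1+O(Ds/L)).
\end{equation}
The bound $\varpi\le C\pi_s$ shows that $\Theta$ is comparable to $s^\gamma$.

Let $\vt=L^{-c_2}$, with $c_2=c_2(p)$ small. Write $g=g_0+g_1+g_2$, where
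$g_0=g\chi(\cdot/\sqrt L)$ and $g_2=g\chi((L-|\cdot|)/\vt L)$. Put
$\Phi=e^{i\theta\langle f\rangle}$.

\emph{The edges.} Near $\pm L$, $g$ is $\sqrt{1-y^2/L^2}$ times a uniformly
smooth function of $y/L$. So $\xi_{g_2}\prec\sqrt\vt$ w.o.p., by \eqref{BV}.
Also $|(Hg)'(y)|\le C(L(|y|-L))^{-1/2}$ just outside $[-L,L]$. By the last
statement of Lemma~\ref{rig} and the lower bound on $\zeta$, there is w.o.p.\
no point with $|y|>(1+\vt)L$. Consequently, w.o.p.,
\[
\langle f\rangle=\xi_{g_0}+\xi_{g_1}+O_\prec(\sqrt\vt).
\]

\emph{The origin.} Lemma~\ref{loop} does not apply to $g_0$, and we use
Lemma~\ref{main} instead. We have $g_0^{(j)}\prec L^{-j/2}$. Cut $Hg_0$ off by
$\chi(\cdot/L^{3/5})$. The discarded part has total variation
$O_\prec(L^{-1/10})$. The rest gives a function of the points with
$|x|<4L^{3/5}$, which is w.o.p.\ $O_\prec(1)$. By Lemma~\ref{dep} with $t=0$,
its conditional expectation given $\F_{L^{4/5}}$ is w.o.p.\ constant up to
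$O(L^{-\gamma/6})$. As $\Phi$ is $\F_{L^{4/5}}$-measurable,
$\Cov(\Phi,\xi_{g_0})\prec L^{-\gamma/10}$.

\emph{The remaining part.} Lemma~\ref{loop} applies to $g_1$, with $u=\sqrt L$
and $\Lambda\prec(1+|\theta|)(D/\vt)^C$. Moreover $\int f'g_1=S$.

Choose $c_2$ small, and then $c_1$ much smaller. For $|\theta|\le2\pi L^{c_1}$
the function $\phi(\theta)=\E\Phi$ then satisfies
$\phi'=i\Cov(\Phi,\langle f\rangle)=-\theta S\phi+O(L^{-2c_1})$. Hence
$\E e^{2\pi il\hat a}=(-1)^{lN}e^{-2\pi^2l^2S}+O(L^{-c_1})$, and \eqref{var}
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\delta=\sum c_iP^{(i)}_{N_i}$ be a difference of ensembles as in the
theorem, with comparable sizes $N_i$ and possibly different potentials. Suppose
that, in addition to $\sum c_i=0$,
\begin{equation}\label{canc}
\sum c_i\,b^{(i)}_{N_i}=0 .
\end{equation}
We claim that there are $\tau,c>0$, with $\tau$ much smaller than $c_1$, such
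that
\begin{equation}\label{gain}
\|\delta\|_R\le CL^{-c}(R/L)^\gamma\qquad(1\le R\le L^{1-\tau}).
\end{equation}

First take $L^{1-\tau}\le R\le r$, and put $D^3=r/R$ and $s=DR$. For
$D\ge\log^CL$ apply Lemma~\ref{dec}, and expand $\Psi$ in a Fourier series with
coefficients $\Psi_l$. By the Cauchy--Schwarz inequality,
$\sum_{|l|\ge l_0}|\Psi_l|\prec D^{-\eta}l_0^{-1/2}$. The leading terms of
\eqref{h1} cancel by \eqref{canc}. Using \eqref{h2} for the other harmonics, we
find
\[
\|\delta\|_R\prec D^{-\eta}\big(D^{-2\gamma-1}+D^{-8\gamma}\big)+L^{-c_1/2}
+D^{-3\eta-(1-\eta)^2}.
\]
Take $\eta$ close to $\gamma$ and $\tau\le c_1/2$. Since $\gamma<1$, there is
$\gamma'\in(\gamma,1)$ with $\|\delta\|_R\prec(R/r)^{\gamma'}$. For
$D\le\log^CL$ this bound is trivial. Thus
$\cN(L^{1-\tau})\prec L^{-\tau\gamma'}$.

Now apply \eqref{NN} with $s=L^{1-\tau}$, in the window $\max(R,L^\eps)$. Take
$\eps$ and $\gamma-\eta$ small compared with $\tau(\gamma'-\gamma)$. This
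proves \eqref{gain}.

Define
\[
\Xi_N=\frac{P_N-P_{N+1}}{b_N-b_{N+1}},\qquad\Pi_N=P_N-b_N\Xi_N .
\]
Because $b_N$ alternates in sign, $|b_N-b_{N+1}|$ is comparable to
$L^{-\gamma}$. Let primes refer to a second potential, possibly the same, and
let $N\le N'\le2N$. Both $L^{-\gamma}(\Xi_N-\Xi'_{N'})$ and $\Pi_N-\Pi'_{N'}$
are differences satisfying \eqref{canc}. Summing \eqref{gain} along
$N,2N,4N,\dots$ shows that $\Xi_N$ converges in every window to a limit $\Xi$
that does not depend on $V$. Then $\Pi_N\to\Pi$, and for
$1\le R\le L^{1-\tau}$
\begin{equation}\label{XiN}
\|\Xi_N-\Xi\|_R\le CL^{-c}R^\gamma,\qquad
\|\Pi_N-\Pi\|_R\le CL^{-c}(R/L)^\gamma .
\end{equation}
Since $P_N=\Pi_N+b_N\Xi_N$, eq.~\eqref{corr} follows.

Finally take $R=2s=L^{1-\tau}$ and $D=2$, and let $\varpi$ be a rescaled fixed
bump on $s\le|x|\le2s$. By \eqref{h1},
$\Xi_N(e^{2\pi i\hat a})=\Theta(1+o(1))$, which is comparable to $R^\gamma$. By
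\eqref{XiN}, $\|\Xi\|_R>0$ for this $R$ once $N$ is large. As $\Xi$ does not
depend on $N$ and $\|\Xi\|_R$ increases with $R$, the proof is complete.
\end{proof}

\section{Multicritical Chiral Ensembles}

The squares $\la_i$ of the positive eigenvalues of a chiral matrix have the
density \eqref{ens} on $[0,\infty)$. The exponent $2\alpha$ is then determined
by $\beta$, the number of flavors and the topological charge. We keep the
assumptions and the notation of section 2.1, now on the half-line. The $m$th
multicritical point corresponds to $\kappa=m-\frac12$, so that $L^{-1/2}$ is
proportional to $N^{-1/(2m+1)}$.

\begin{theorem}\label{T3}
For every $\beta>0$, $\alpha>-1/2$ and $\kappa>-1$, Theorem~\ref{T1} holds on
the half-line with $\gamma$ replaced by $1/2$, and with a limit $\Pi^{\rm ch}$
that depends only on $\beta,\alpha,\kappa$.
\end{theorem}

\begin{proof}
Restrict $\omega$, all intervals and all configurations to $(0,\infty)$.
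Section 2.2 and Lemmas \ref{pert}--\ref{iter} do not use the negative axis, and
remain valid. A box now has $q=0$, and $e=0$ on the negative axis, so there is
no phase. For $z(0)=0$, let $\cR[z]$ be the gas of $k$ points with charge
$\omega+z'dx$ on the interval from $0$ to the root of $\Omega+z=k$ near $s$. We
claim that every box $P$ in $(0,s)$ satisfies
\begin{equation}\label{ch}
\|P-\cR[0]\|_R\prec D^{-1/2}\qquad(s=DR,\ 10\le D\le s^{c_0}).
\end{equation}

Follow the proof of Lemma~\ref{bar}. In step 1 condition on the $n-k$ largest
points. In step 2 put $v_\rho=0$ on the negative axis, keep its definition on
$[\rho,\infty)$, and extend it to $(0,\rho)$ with the Poisson kernel of that
interval,
\[
\frac1{\pi|x-t|}\sqrt{\frac{x(\rho-x)}{t(t-\rho)}} .
\]
As before, $Hv$ is non-decreasing on $(0,(1+\vt)s)$. The function $z=-v$
satisfies \eqref{zb} for $x\ge R$, which is all that the construction of $T$
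requires. On $(0,s/2)$ we have $z^{(j)}\prec(x/s)^{1/2}x^{-j}$.

Step 3 is unchanged for the upper barrier, with both intervals now starting at
$0$. For the lower barrier, built with $-M$, the function $Hv$ is
non-increasing and $I_-\subset I$. We have $\Delta=v$ on $I_-$,
$\Delta=\Omega-k\ge-M=v$ on $I\setminus I_-$, and $\Delta=e\ge v$ outside $I$.
This gives $w_-\preceq w$.

In step 4 we now have $z_0'\prec(xs)^{-1/2}$ on $(0,3R)$, so \eqref{BV} gives
$\int|(Hz_0)'|\prec D^{-1/2}$. Using the labels $i\le(3R/2)^p$ we obtain
\eqref{ch}.

A box containing $(0,s)$ is w.o.p.\ a box in $(0,s)$ after conditioning on
$\F_s$. So \eqref{ch} supplies the hypothesis of Lemma~\ref{iter} with
$\eta=1/2$, and $\mathrm H(1/2)$ holds. The proof of Theorem~\ref{T1} now
applies.
\end{proof}

\section{Conclusions}

Under the assumptions of section 2.1, the microscopic spectrum at a
multicritical point of any order is universal for every $\beta$, and it is
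approached at a polynomial rate. For $\beta>2$ and the even one-cut potentials
of Theorem~\ref{T2}, the first correction is universal too. It can decay very
slowly: in the symplectic ensemble with $m=1$ it has exact order $N^{-1/6}$. It
cancels when two consecutive matrix sizes are averaged. In the chiral ensembles
the hard edge fixes the phase, and the error at $m=1$ is $O(N^{-1/3+\eps})$ for
all $\beta$.

Several questions remain. We have proved no lower bound for $\beta\le2$ or for
the chiral ensembles. At $\beta=2$, $m=1$ our exponent agrees with the kernel
estimate of \cite{CKV}, which is pointwise and has no loss $N^\eps$. We have
worked at the critical couplings and not in a double-scaling window. Finally,
the construction gives no formulas for $\Pi$ and $\Xi$, and it would be
interesting to find the analogue of the Painlev\'e description for general
$\beta$.

\appendix
\section{Rigidity of the eigenvalues}

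\begin{proof}[Proof of Lemma \ref{rig}]
The bound on $\nu(I)$ allows us to choose $d=L^{-C}$ so that $\nu(I)\le1$ when
$|I|\le2d$, and $|U_\nu(z)-U_\nu(z')|\le1$ for complex $z,z'$ with
$|z-z'|\le d$. Take $M\prec1$, $M\ge\log^2L$, for which the hypotheses hold
with radius $d/20$. We leave the points unordered, and put
\[
\Phi_j(z)=\sum_{i\ne j}\log|z-x_i|-U_\nu(z),\qquad
\Phi(z)=\Phi_j(z)+\log|z-x_j| .
\]
Both are subharmonic off $\mathrm{supp}\,\nu$, with $\Phi_j(\infty)=-\infty$
and $\Phi(\infty)=0$. So their maxima $M_j$ and $M_*\ge0$ are attained on
$\mathrm{supp}\,\nu$.

Suppose that $\Phi_j(z_0)\ge M_j-t$ with $t\ge0$. On the disc $|z-z_0|\le d$,
the polynomial $\prod_{i\ne j}(z-x_i)$ is then bounded by $e^{t+1}$ times its
modulus at $z_0$. The Schwarz lemma gives
\begin{equation}\label{schw}
\Phi_j(z)\ge M_j-t-2\qquad\text{for }|z-z_0|\le de^{-t}/20 .
\end{equation}

Given the other points, $x_j$ has a density proportional to
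$e^{\beta\Phi_j}w_0$. By \eqref{schw} with $t=0$, this density is at most
$e^{M+2\beta}e^{\beta(\Phi_j-M_j)}w_0$. This proves the bound on the mean
density. It also shows that, outside an event of probability $Cne^{-M}$,
\[
\Phi_j(x_j)\ge M_j-3M/\beta,\qquad|x_j|\le e^{3M}\qquad\text{for all }j .
\]

Assume these inequalities. Then $M_*\le M_j+4M$. Put
$d'=de^{-3M/\beta}/(20n)$. By \eqref{schw}, $\Phi\ge M_*-CM$ on each circle
$|z-x_j|=d'$. Outside these circles, infinity included, $\Phi$ is
superharmonic, so the same lower bound holds there. At infinity it gives
$M_*\le CM$. Hence $|\Phi|\le CM$ for $\mathrm{Im}\,z\ge d'$, and
$|\nabla\Phi(x+iy)|\le CM/y$ for $y\ge2d'$.

Put $F=F_{X-\nu}$. Up to sign, the harmonic conjugate of $\Phi$ is
\[
\tilde\Phi(x+iy)=\int\frac{y\,F(t)\,dt}{(x-t)^2+y^2} .
\]
It is $O(1)$ at $y=e^{5M}$. Integrating the gradient bound in $y$ gives
$|\tilde\Phi(x+2id')|\le CM^2$ for all $x$. Now $|F|\le n$, and $F\ge F(x)-1$
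on $[x,x+2d]$. Therefore $\tilde\Phi(x+d+2id')\ge\pi F(x)-C$. In the same way
$\tilde\Phi(x-d+2id')\le\pi F(x)+C$. Thus $|F|\le CM^2\prec1$.
\end{proof}

\section{A comparison of ordered ensembles}

Let $w_1,w_2$ be weights that are positive on bounded intervals $I_1,I_2$ and
zero elsewhere. (The common factor $|x|^{2\alpha}$ is given the value $1$ at
$x=0$.) Write $w_1\preceq w_2$ if each end of $I_2$ lies weakly to the right of
the corresponding end of $I_1$, and $w_2/w_1$ is non-decreasing on
$I_1\cap I_2$.

\begin{lemma}\label{sand}
Let $w_-\preceq w\preceq w_+$. Consider $n$ ordered points with interaction
$\prod_{i<j}(x_j-x_i)_+^\beta$ and one of these weights. Let $f_-,f,f_+$ be the
corresponding joint densities of the points with a given set of labels. Then
$\|f-f_-\|_{L^1}\le\|f_+-f_-\|_{L^1}$.
\end{lemma}

\begin{proof}
We use the following result of \cite{KR}. Suppose that two probability
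densities on $\mathbb R^n$ satisfy
\begin{equation}\label{tp}
f_1(x)f_2(y)\le f_1(x\wedge y)f_2(x\vee y),
\end{equation}
with coordinatewise minimum and maximum. Then their marginals satisfy
\eqref{tp}, and $f_2$ gives every increasing set at least as much mass as
$f_1$.

If $w_1\preceq w_2$, the pair $w_1,w_2$ satisfies \eqref{tp} in one dimension.
Each factor $(x_j-x_i)_+^\beta$, paired with itself, satisfies it because
$t_+^\beta$ is log-concave. So the result applies to $(f_-,f)$ and to
$(f,f_+)$.

Let $A$ be the increasing set generated by $\{f_-<f<\infty\}$. It is
measurable, since the boundary of an increasing set is null. For $x\ge y$,
\eqref{tp} reads $f_-(x)f(y)\le f_-(y)f(x)$. Hence $f\ge f_-$ on $A$, while
$f\le f_-$ almost everywhere off $A$. Therefore
\[
\tfrac12\|f-f_-\|_{L^1}=\int_A(f-f_-)\le\int_A(f_+-f_-)
\le\tfrac12\|f_+-f_-\|_{L^1}.\qedhere
\]
\end{proof}

\end{document}
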